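# Measuring Welfare against the Worst Allocation and the Lottery in Position Allocation with Peer Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who assigns people to apartments, offices or classrooms wants to know how much of the achievable improvement an allocation delivers. An approximation ratio does not reveal this, because it changes when a constant is added to every utility. We study two guarantees that are unaffected by such a change. The setting is the position allocation model of Qiu et al., with a fixed number of types and one utility function per type. Utilities may have either sign.

First, for every fixed $\epsilon>0$, one can find in polynomial time an allocation whose loss is at most $\epsilon$ times the gap between the best and the worst welfare. This holds on every proper minor-closed class of networks, and on civilized graphs drawn in any fixed dimension, for all degrees and group sizes.

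Second, the gain over a random lottery behaves very differently. On planar networks with $n$ positions and two equal groups, capturing even a $2^{-n^{1-\delta}}$ fraction of it is **NP**-hard for every fixed $\delta\in(0,1)$. However, if degrees are at most $\Delta$ and every group fills at least a fraction $p$ of the positions, then a $1-\epsilon$ fraction can be captured on planar networks in time $2^{p^{-O(\Delta)}/\epsilon}n^{O(1)}$. Under the Exponential Time Hypothesis, this doubly exponential dependence is necessary.

## 1 Introduction

When people care about their neighbors, the value of an assignment depends on how different groups are arranged in space. Qiu, Rosenkrantz, Jackson, Levin, Ravi, Stearns and Marathe [22] formalized this as the *position allocation problem*. Players of several types are placed on the vertices of a graph. A player's utility depends on its vertex and on the number of its neighbors of each type. Their main algorithm obtains a $1-\epsilon$ fraction of the optimal welfare on spatial networks, provided that utilities are non-negative and players of the same type share a utility function.

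The meaning of this guarantee depends on where utility zero is placed. Consider the dissimilarity utility of [22], which is $2-2|\rho_v-p|$. Here $p$ is the minority's share of the population and $\rho_v$ is its share of the closed neighborhood of $v$. On a fully occupied regular graph, $\sum_v\rho_v=pn$, so every allocation has welfare between $(1-2p)\cdot 2n$ and $2n$. With a 5% minority, complete segregation is therefore a $0.9$-approximation for an objective designed to reward integration.

In this work, we ask: *can near-optimal allocations still be computed when quality is measured in a way that does not depend on the zero of utility?*

**The two benchmarks.** Let $\mathrm{MAX}$ and $\mathrm{MIN}$ be the largest and smallest welfare of an allocation. Let $\mathrm{AVG}$ be the expected welfare of the *lottery*, which picks an allocation uniformly at random. We measure an algorithm's loss against the **range** $\mathrm{MAX}-\mathrm{MIN}$ and against the **gain** $\mathrm{MAX}-\mathrm{AVG}$. The range is everything that the planner's decision can affect. The gain is the value of planning over drawing lots, which is the comparison made in field experiments on peer effects [4].

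### Main Results

**Near-optimality relative to the range.** We give a polynomial-time scheme whose loss is at most $\epsilon(\mathrm{MAX}-\mathrm{MIN})$ (Theorem 4.2). It applies to all proper minor-closed classes and to civilized graphs given with a drawing in a fixed dimension. It allows negative utilities, unbounded degrees and arbitrarily small groups. On these networks it implies the guarantee of [22].

The usual layering method discards the utilities of the players on a separator, which can be arbitrarily costly relative to the range. We instead *sort* the players on the separator. This preserves the group sizes and leaves little information to be passed across the separator. We then bound the loss with Markov's inequality for polynomials.

**Computational lower bounds for the gain.** No comparable result holds for the lottery. On planar graphs, it is **NP**-hard to capture a $2^{-n^{1-\delta}}$ fraction of the gain, even when there are two equal groups and all players have the same 0/1 utility function (Theorem 3.1).

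**Near-optimality relative to the gain.** An approximation scheme for the gain exists on the networks above when degrees are bounded and every group has at least a constant share (Theorem 4.4). Neither condition can be dropped unless **P = NP**. On planar graphs, the doubly exponential dependence of our running time on $\Delta\log(1/p)$ is necessary under the Exponential Time Hypothesis (Theorem 3.2).

Proofs and related work appear in the Appendix.

## 2 Position Allocation with Benchmarks

### 2.1 The allocation game

**Players and graphs.** The positions are the $n$ vertices of a graph $\mathcal G=(\mathcal V,\mathcal E)$. We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$, and $\Delta\ge1$ for a bound on the degree. There is a fixed number $q\geq2$ of types, with $n_j\ge1$ players of type $j$. Vacancies, if any, are treated as one more type with utility zero, so $\sum_j n_j=n$. The **smallest share** is $p=\min_j n_j/n$.

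**Profiles and utilities.** As in the class UNIFORM of [22], players of one type have the same utility function. A **profile** can thus be described by a map $\sigma:\mathcal V\to[q]$ that uses each type $j$ exactly $n_j$ times. The **count vector** $\mathbf C_v(\sigma)\in\mathbb N^q$ records how many neighbors of $v$ have each type. The welfare is

$$\mathtt{SW}(\sigma)=\sum_{v\in\mathcal V}u_{\sigma(v)}\big(v,\mathbf C_v(\sigma)\big).$$

Each $u_j$ is a polynomial-time computable, rational-valued function of either sign. Running times omit polynomial factors in the size of its description.

### 2.2 Measures of quality

**Definition 2.1.** *A profile $\sigma$ has **range error** at most $\epsilon$ if*
$$\mathtt{SW}(\sigma)\ge \mathrm{MAX}-\epsilon(\mathrm{MAX}-\mathrm{MIN}).$$
*It **captures a fraction $\rho$ of the gain** if*
$$\mathtt{SW}(\sigma)-\mathrm{AVG}\ge\rho\,(\mathrm{MAX}-\mathrm{AVG}).$$

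**Remark.** Capturing a $1-\epsilon$ fraction of the gain implies range error at most $\epsilon$. For non-negative utilities, this in turn implies a $(1-\epsilon)$-approximation.

Shifting each utility so that its minimum is zero does not reverse the last implication. For example, on a regular graph, pay every player a large bonus for each type-1 neighbor. The welfare of every profile rises by the same large amount, and the shift does not remove it.

## 3 Intractability of Approximating the Gain

Call a game **plain** if it has two types and no vacancies, and all players share one 0/1 utility function that depends only on the count vector.

**Theorem 3.1.** *Fix $\delta\in(0,1)$. Unless **P = NP**, no polynomial-time algorithm captures a $2^{-n^{1-\delta}}$ fraction of the gain in plain games on planar graphs, even when $n_1=n_2$.*

This construction uses vertices of large degree. The next result shows that a small minority is a separate source of hardness, and that logarithmic degree already suffices.

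**Theorem 3.2.** *Fix $\rho>0$, and consider plain games on planar graphs under either one of the following restrictions:*

1. *$\Delta\le 23$;*
2. *$p=1/100$ and $\Delta=O(\log n)$.*

*Unless **P = NP**, no polynomial-time algorithm captures a fraction $\rho$ of the gain. Under the Exponential Time Hypothesis (ETH) [18], there is a constant $c>0$ such that time $2^{p^{-c\Delta}}n^{O(1)}$ does not suffice either.*

**Remark.** In both constructions, the lottery almost surely satisfies all but one of the positions that can be satisfied. Satisfying the last one forces an unusual neighborhood around it. To keep the other positions satisfied, this pattern must spread through the whole network, where it encodes an exact cover. See Section VII.

## 4 Near-Optimal Allocations on Spatial Networks

### 4.1 A unified class of networks

We use a version of treewidth-fragility [10].

**Definition 4.1.** *A graph class is **fragile** if there is a constant $m$, called the overlap, with the following property. For every $k$, there are a constant $t=t(k)$ and a polynomial-time algorithm that, given $\mathcal G$ in the class, finds:*

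- *sets $X_1,\dots,X_k\subseteq\mathcal V$ such that each vertex lies in at most $m$ of them;*
- *a tree decomposition of each $\mathcal G-X_i$ of width at most $t$.*

**Minor-closed classes.** Every proper minor-closed class is fragile with $m=1$ [7, 8]. For planar graphs, breadth-first layering gives $t=O(k)$ in time polynomial in $n$ and $k$ [2].

**Civilized graphs.** An $(r,s)$-civilized graph is drawn in $\mathbb R^d$ with vertices at least $s$ apart and edges of length at most $r$ [17]. Suppose that $r,s,d$ are fixed and the drawing is given. Let $X_i$ contain the vertices having some coordinate $x$ with $\lfloor x/r\rfloor\equiv i\pmod k$. Each component of $\mathcal G-X_i$ lies in a cube of side $kr$ and so has bounded size. Thus the class is fragile with $m=d$.

**Remark.** Theorem 4.2 of [22] is stated for all classes of bounded local treewidth. That hypothesis is too weak unless **P = NP**, because cubic graphs satisfy it. Take two copies of a cubic graph, two equal groups, and utility equal to the fraction of unlike neighbors. Maximizing welfare is then the APX-hard Max-Cut problem on cubic graphs [1]. The argument in [22] needs consecutive breadth-first layers to have bounded treewidth, as they do in planar graphs. All five concrete classes in Corollary 4.3 of [22] are fragile, with drawings supplied for the geometric ones.

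### 4.2 Near-optimal solutions relative to the range

**Theorem 4.2.** *Fix a fragile class, a number of types $q$, and $\epsilon>0$. For every game on a graph in the class, a profile with range error at most $\epsilon$ can be found in polynomial time.*

**Approach overview.** The idea is simplest on planar graphs. Let $X_i$ consist of the breadth-first layers congruent to $4i$ or $4i+1$ modulo $4k$. Start from an optimal profile, and sort the types within $X_i$ along a fixed vertex order. The result is again a profile.

No closed neighborhood meets two of the sets $X_i$. Hence the $k$ individual losses add up to the loss from sorting all the sets at once, which is at most $\mathrm{MAX}-\mathrm{MIN}$. Some $X_i$ can therefore be sorted at a cost of at most $1/k$ of the range. There are only polynomially many sorted arrangements of $X_i$, and fixing one leaves a problem of treewidth $O(k)$.

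In a general fragile class, a single vertex may have neighbors in every $X_i$. We then sort within smaller cells, chosen so that each player's utility is affected by a bounded number of the $k$ operations. The losses no longer add up, but they define a bounded polynomial of bounded degree, which is enough. See Section VIII.

**Corollary 4.3.** *For fixed $q$ and $\epsilon>0$, range error at most $\epsilon$ is achievable in polynomial time on:*

1. *every proper minor-closed class, including planar, bounded-genus and apex-minor-free graphs;*
2. *civilized graphs with fixed parameters and a given drawing, including $\lambda$-precision unit disk graphs.*

### 4.3 Near-optimal solutions relative to the lottery

**Theorem 4.4.** *Fix a fragile class, $q$, $\epsilon>0$, a degree bound $\Delta$, and a positive lower bound on the smallest share $p$. Then a $1-\epsilon$ fraction of the gain can be captured in polynomial time. On planar graphs, for all $\Delta$, $p$ and $\epsilon\in(0,1)$, the running time is*
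$$2^{p^{-O(\Delta)}/\epsilon}\,n^{O(q)}.$$

The main step, given in Section IX, holds on every graph. Once $n$ is large enough in terms of $\Delta$ and $p$, the gain is at least a $p^{O(\Delta)}$ fraction of the total size of the interaction terms in the welfare.

Without restrictions on degrees and shares, the two benchmarks have different boundaries of tractability.

**Corollary 4.5.** *Assume **P ≠ NP**, fix $q=2$, and let $\mathcal C$ be a minor-closed class.*

1. *Range error $\epsilon$ is achievable on $\mathcal C$ in polynomial time for every fixed $\epsilon>0$ if and only if $\mathcal C$ is not the class of all graphs.*
2. *A positive constant fraction of the gain can be captured on $\mathcal C$ in polynomial time if and only if $\mathcal C$ has bounded treewidth.*

*Proof.* Part 1 follows from Theorem 4.2 and the inapproximability on general graphs [22, Theorem 3.1]. For part 2, bounded treewidth permits an exact solution [22, Theorem 4.1], after a common constant is added to make the utilities non-negative. A minor-closed class of unbounded treewidth contains every planar graph [23], so our Theorem 3.1 applies to it. ∎

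## 5 Concluding Remarks

On the spatial networks studied here, a planner can come arbitrarily close to the best allocation on the scale set by the worst one. Coming close on the scale set by the lottery is possible with bounded neighborhoods and sizable groups, and is hard in general if either condition fails.

Two questions remain open. Our hard instances use a specially designed utility function, so particular measures, such as the dissimilarity and entropy indices, might admit schemes for the gain at all degrees and shares. Also, Theorem 4.2 uses an overlap that is independent of $k$. We do not know whether it extends to all efficiently fractionally treewidth-fragile classes [11].

# Appendix

## VI Related Work

**Multiplicative schemes.** The algorithm of Qiu et al. [22] builds on Baker's layering method [2]. Shahverdikondori et al. [24] use the same method for labeling planar graphs with non-negative neighborhood rewards. Dvořák and Lahiri [11] and Mezei, Wrochna and Živný [19] give multiplicative schemes for non-negative objectives on fractionally treewidth-fragile classes. Our Lemma VIII.1 adapts an idea of [11]: enlarge the deleted sets along short paths.

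**The range benchmark.** Measuring error against the range is known as differential approximation [6, 25]. The use of Markov's inequality to bound the sensitivity of a low-degree function is due to Nisan and Szegedy [20]. The new ingredient in Theorem 4.2 is the system of sorting operations. It makes that bound applicable despite exact group sizes and utilities that depend on unboundedly many neighbors.

**The lottery benchmark.** Håstad and Venkatesh [15] studied the advantage over a random assignment as an objective, and Håstad [14] bounded it from below for bounded-occurrence constraints. Chen and Zhou [5] give parameterized algorithms for exceeding the average under a cardinality constraint.

The closest work is that of Bansal, Bravyi and Terhal [3]. Their scheme for planar Ising models amounts to a scheme for the gain with two types, pairwise interactions and no prescribed group sizes. Theorem 4.4 follows their plan of comparing the optimum with the total interaction weight. Their result needs no degree bound, whereas Theorem 3.1 shows that position allocation does.

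## VII Additional Information for Results in Section 3

We reduce from PLANAR EXACT COVER BY 3-SETS. The input is a family of triples whose element–triple incidence graph $I$ is planar. The question is whether some subfamily covers each element exactly once. This is **NP**-complete even when each element lies in two or three triples [12]. We may assume that $I$ is connected and large, since components can be treated separately and small ones solved directly.

### VII.1 The common construction

**The graph.** Take a spanning tree of $I$, rooted at a triple. Subdivide each of its edges by a **relay**, and call the resulting rooted tree $\mathcal T$. Its $M$ nodes (elements, triples and relays) are the **checkers**. The graph consists of the checkers and the following vertices and edges.

1. Each non-root checker $x$ has a **bundle** of $b_x$ new vertices, each adjacent to $x$ and to its parent in $\mathcal T$. The size $b_x$ is a positive multiple of 6, specified later.
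2. Each edge of $I$ has a **choice vertex** adjacent to its two ends.
3. Each non-root triple has one additional pendant choice vertex. The root has two.

Apart from pendant vertices, this graph arises from $I$ by replacing edges with series-parallel networks, so it is planar. Let $n_0$ be its number of vertices.

Given a share $p\le1/2$ with $1/p$ an integer, add isolated vertices until $n=n_0/p$, and set $n_1=n_0$. Both types have at least $n_0$ players. Hence every assignment of types to the non-isolated vertices extends to a profile.

The checkers are exactly the vertices of degree greater than 2. Modulo 6, the degree is 0 for a relay, 2 or 3 for an element, 4 for a non-root triple, and 5 for the root.

**The utility function.** For a count vector $(c_1,c_2)$, put $d=(c_1+c_2)\bmod 6$. Call the vector **tight** if

- $d\in\{2,3\}$ and $c_2=1$, or
- $d\in\{0,4,5\}$ and $c_2\in\{0,d\}$.

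Each proof below also specifies a set of **quiet** vectors, with the following property:

> (Q) A non-root checker $x$ with $c_1\ge b_x-5$ is not quiet.

The utility is 0 when $c_1+c_2\le2$. Otherwise it is 1 if the vector is tight, or if it is quiet and $d\ne5$, and it is 0 in all remaining cases. The game is plain, and its welfare is an integer that is at most $M$.

**Lemma VII.1.** *Welfare $M$ is attainable if and only if an exact cover exists.*

*Proof.* Given an exact cover, put type 2 on the choice vertices adjacent to the selected triples. Put type 1 on all other non-isolated vertices. Every checker is then tight.

Conversely, suppose that every checker has utility 1. The root must be tight. A tight checker has at most five type-2 neighbors, so each of its children $x$ has $c_1\ge b_x-5$. By (Q), that child is not quiet, and hence it is tight. By induction, all checkers are tight.

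Every bundle is adjacent to a relay, and a tight relay has no type-2 neighbor. Thus all bundle vertices have type 1. The choice vertices at a triple therefore all have the same type, and each element has exactly one type-2 choice vertex. The triples whose choice vertices have type 2 form an exact cover. ∎

Let $\zeta$ be the expected number of non-root checkers that are not quiet under the lottery.

**Lemma VII.2.** *Suppose that an exact cover exists and $2\zeta<\rho\le1$. Then every profile that captures a fraction $\rho$ of the gain has welfare $M$.*

*Proof.* Quiet non-root checkers have utility 1, so $\mathrm{AVG}\ge M-1-\zeta$. If the root has utility 1, then its children are not quiet, so $\mathrm{AVG}\le M-1+\zeta$. The gain is therefore at least $1-\zeta>1/2$. A profile with welfare at most $M-1$ exceeds $\mathrm{AVG}$ by at most $\zeta<\rho/2$. ∎

Consequently, an algorithm that captures a fraction greater than $2\zeta$ decides the exact cover instance.

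### VII.2 Detailed proof of Theorem 3.1

Take $p=1/2$ and $K=30M^{\lceil4/\delta\rceil}$. Let $b_x$ be $K$ times the number of nodes in the subtree of $\mathcal T$ rooted at $x$. Declare a vector quiet if $c_1-c_2<K/2$.

The bundles of the children of a non-root checker $x$ have total size $b_x-K$. Hence
$$\deg(x)\le2b_x-K+5\le2KM.$$
If $c_1\ge b_x-5$, then $c_1-c_2=2c_1-\deg(x)\ge K-15\ge K/2$. This proves (Q).

Under the lottery, $c_1$ is hypergeometric with mean $\deg(x)/2$. The checker fails to be quiet only if $c_1$ exceeds its mean by at least $K/4$. Hoeffding's inequality for sampling without replacement [16] bounds this probability by $\exp(-2(K/4)^2/\deg(x))$. Thus
$$\zeta\le Me^{-K/(16M)}.$$

We have $n_0\le 6M+(M-1)KM\le KM^2$, so $n\le2KM^2$ and the reduction is polynomial. Since $K^\delta\ge M^4$, we also have $n^{1-\delta}\le2K/M^2$. For large $M$, it follows that $2\zeta<2^{-n^{1-\delta}}$. ∎

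### VII.3 Detailed proof of Theorem 3.2

Let $p\le1/100$ and let $\ell\ge1$ be an integer. Set every $b_x=6\ell$, and declare a vector quiet if $c_1<\ell$. Property (Q) holds because $6\ell-5\ge\ell$.

The tree $\mathcal T$ has maximum degree at most 3, so all degrees in the graph are at most $18\ell+5\le\Delta:=23\ell$. Under the lottery, any $\ell$ given vertices all have type 1 with probability at most $p^\ell$. Since $23e<63<100^{9/10}$,
$$\zeta\le M\binom{23\ell}{\ell}p^\ell\le M(63p)^\ell\le Mp^{\ell/10}.$$

For the first restriction, take $\ell=1$ and $p=M^{-20}$. For the second, take $p=1/100$ and $\ell=\lceil10\log_{10}M\rceil$. In both cases, $\zeta\le1/M$ and $n=M^{O(1)}$. This proves **NP**-hardness for every fixed $\rho$.

In both cases, we also have $p^{-\Delta}\le M^{C}$ for an absolute constant $C$. Since 3-SAT reduces to the exact cover problem in polynomial time, ETH excludes time $2^{O(M^{c'})}$ for that problem, for some $c'>0$. Taking $c=c'/C$ proves the last assertion. ∎

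## VIII Additional Information for Results on the Range in Section 4

This section proves Theorem 4.2. We first define the sorting operations, then bound their cost, and finally optimize over sorted profiles.

### VIII.1 A vertex order

Given a linear order $\prec$ on $\mathcal V$, define $R_r(w)$ as follows. A vertex $v$ belongs to $R_r(w)$ if there is a path from $w$ to $v$, of length at most $r$, whose smallest vertex is $v$. In particular, $w\in R_r(w)$.

A fragile class is fractionally treewidth-fragile, and hence has bounded expansion [10] (see also [11, Section 1]). For every class of bounded expansion, one can compute in polynomial time an order with
$$|R_4(w)|\le h\quad\text{for all }w,$$
where $h$ depends only on the class [9, Section 3]. Fix such an order.

Let $\mathcal H$ be the graph that joins each $w$ to the other members of $R_4(w)$. Each $R_2(w)$ is a clique in $\mathcal H$. Indeed, if $v\prec v'$ both lie in $R_2(w)$, then their two paths combine into a walk from $v'$ to $v$ of length at most 4 whose smallest vertex is $v$.

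Put
$$D=5h^2m,\qquad k=\lceil D^2/\epsilon\rceil,$$
and obtain $X_1,\dots,X_k$ and $t$ from Definition 4.1.

**Lemma VIII.1.** *In polynomial time, one can find sets $Y_1,\dots,Y_k$, with each vertex in at most $5hm$ of them, and tree decompositions of the graphs $\mathcal H-Y_i$ with bags of size at most $h(t+1)$.*

*Proof.* For each $w$ and each $v\in R_4(w)$, fix one witnessing path. Put $w$ in $Y_i$ if one of its paths meets $X_i$. These paths contain at most $5h$ vertices in total, which gives the first bound. Note that $X_i\subseteq Y_i$.

For $v\notin X_i$, let $U_v$ consist of the vertices joined to $v$ in $\mathcal G-X_i$ by a path of length at most 4 whose smallest vertex is $v$. The set $U_v$ contains $v$ and is connected in $\mathcal G-X_i$. Each vertex belongs to at most $h$ of these sets.

Replace each bag $B$ of the decomposition of $\mathcal G-X_i$ by
$$\{v\notin Y_i:U_v\cap B\ne\emptyset\}.$$
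The new bags have size at most $h(t+1)$. Those containing $v$ form a nonempty subtree, because $U_v$ is connected.

Finally, let $wv$ be an edge of $\mathcal H-Y_i$ with $v\in R_4(w)$. Its witnessing path avoids $X_i$, so $w\in U_v\cap U_w$. Any old bag containing $w$ yields a new bag containing both ends. ∎

### VIII.2 Sorting operations

Define $\operatorname{col}(v)=\{i:v\in Y_i\}$. For a set or list of vertices, $\operatorname{col}$ denotes the union over its members. For a vertex $y$ and a set $T\subseteq[k]$, we use the following terms.

- The **list** $L(y)$ consists of the vertices $v\in N[y]$ with $v\preceq y$, in increasing order. It ends with $y$ and has at most $h$ entries.
- The **pattern** of $y$ is the sequence of sets $\operatorname{col}(v)$ along $L(y)$. There are at most $(2^k+1)^h$ patterns.
- The **anchor** $A_T(y)$ is the longest prefix of $L(y)$, possibly empty, whose $\operatorname{col}$ is disjoint from $T$.

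Two vertices are in the same **$T$-cell** if they have the same pattern and the same anchor. The pattern and $T$ determine the length of the anchor. Therefore:

> (C) The $T$-cell of $y$ consists of all vertices that have the pattern of $y$ and whose list begins with $A_T(y)$.

For a profile $\sigma$, obtain $\sigma^T$ by rearranging the types within each $T$-cell so that they are nondecreasing along $\prec$. This preserves all group sizes, so $\sigma^T$ is a profile. The $\emptyset$-cells are singletons, so $\sigma^\emptyset=\sigma$.

We will use two facts about the neighborhood of a vertex $w$.

**(N1)** If $y\in L(w)$, then $L(y)\subseteq R_2(w)$. This holds because every $v\in L(y)$ satisfies $v\preceq y\preceq w$ and is reached from $w$ through $y$.

**(N2)** Let $y\succ w$ be a neighbor of $w$, and let $P$ be the prefix of $L(y)$ ending at $w$. Then $P\subseteq R_2(w)$, as witnessed by paths through $y$.

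In the situation of (N2), let $\Gamma$ be the set of all vertices that have the pattern of $y$ and whose list begins with $P$. The pattern is longer than $P$, so every member of $\Gamma$ is a later neighbor of $w$. The distinct sets $\Gamma$ partition the later neighbors of $w$.

**Lemma VIII.2.** *Fix $\sigma$ and $w$, and let $J=\operatorname{col}(R_2(w))$. Then $|J|\le D$, and the type and count vector of $w$ under $\sigma^T$ depend only on $T\cap J$.*

*Proof.* The size bound follows from Lemma VIII.1. Suppose that $T\cap J=T'\cap J$.

For $y\in L(w)$, fact (N1) gives $A_T(y)=A_{T'}(y)$. By (C), the two cells of $y$ coincide, so $\sigma^T(y)=\sigma^{T'}(y)$. This covers $w$ and its earlier neighbors.

Now consider a set $\Gamma$ of later neighbors, with prefix $P$. By (N2), $T$ and $T'$ agree on $\operatorname{col}(P)$. There are two cases.

- *Both sets avoid $\operatorname{col}(P)$.* Then all anchors of members of $\Gamma$ begin with $P$. Hence $\Gamma$ is a union of $T$-cells and also a union of $T'$-cells. Under both operations, the number of vertices of each type in $\Gamma$ stays as it was under $\sigma$.
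- *Both sets meet $\operatorname{col}(P)$.* Then, for each $y\in\Gamma$, the anchors $A_T(y)$ and $A_{T'}(y)$ are the same proper prefix of $P$. By (C), $\sigma^T(y)=\sigma^{T'}(y)$.

In both cases, $\Gamma$ contributes equally to the two count vectors. ∎

### VIII.3 Key property of the sorting operations

We use A. A. Markov's inequality in the following form. If a real polynomial $\varphi$ of degree at most $D$ maps $[0,1]$ into an interval of length $R$, then $|\varphi'(0)|\le D^2R$.

**Lemma VIII.3.** *If $\sigma$ is optimal, then $\sigma^{\{i\}}$ has range error at most $\epsilon$ for some $i\in[k]$.*

*Proof.* Let $T$ contain each index independently with probability $x$, and put
$$\varphi(x)=\mathbb E\,\mathtt{SW}(\sigma^T).$$
By Lemma VIII.2, the utility at each vertex depends on at most $D$ of these independent choices. Hence $\varphi$ is a polynomial of degree at most $D$.

Every $\sigma^T$ is a profile, so $\varphi$ maps $[0,1]$ into $[\mathrm{MIN},\mathrm{MAX}]$. Differentiating at zero and applying Markov's inequality gives
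$$\sum_{i=1}^k\Big(\mathrm{MAX}-\mathtt{SW}(\sigma^{\{i\}})\Big)=-\varphi'(0)\le D^2(\mathrm{MAX}-\mathrm{MIN}).$$
Since $k\ge D^2/\epsilon$, some term is at most $\epsilon(\mathrm{MAX}-\mathrm{MIN})$. ∎

### VIII.4 Optimizing over sorted profiles

Call a profile **$i$-sorted** if its types are nondecreasing within every $\{i\}$-cell.

**Lemma VIII.4.** *For each $i$, an $i$-sorted profile of maximum welfare can be found in polynomial time.*

*Proof.* An $i$-sorted profile is specified by one vector $z_C\in\mathbb N^q$ for each cell $C$, giving its type counts. The entries of $z_C$ must sum to $|C|$, and we require $\sum_Cz_C=(n_1,\dots,n_q)$.

Write $A(C)$ for the anchor of $C$, and put $Q(w)=R_2(w)\setminus Y_i$. Each $Q(w)$ is a clique of $\mathcal H-Y_i$, possibly empty. So is each $A(C)$, since $A(C)\subseteq Q(y)$ for $y\in C$.

**Computing utilities.** A cell meeting $N[w]$ is *near* $w$ if $A(C)\subseteq Q(w)$, and *far* from $w$ otherwise. Suppose that $C$ is far from $w$, and take $y\in C\cap N[w]$. By (N1), $y\succ w$. By (N2), the anchor must extend the prefix $P$ ending at $w$. Consequently,
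$$w\in A(C)\qquad\text{and}\qquad C\subseteq\Gamma\subseteq N(w).$$
The utility at $w$ is therefore determined by the vectors of its near cells and the *sum* of the vectors of its far cells. A vertex of $Y_i$ belongs to no anchor, so it has no far cells.

**States.** Root the decomposition from Lemma VIII.1. By duplicating bags, arrange that each node has at most two children. Every clique lies in a bag. We can thus give each cell $C$ a *home* node whose bag contains $A(C)$, and each vertex $w\in\mathcal V$ a home node whose bag contains $Q(w)$.

For $w\notin Y_i$, let $\mathcal T_w$ be the subtree of nodes whose bags contain $w$. It contains the home of $w$ and the homes of all cells far from $w$.

A state at a node with bag $B$ specifies the following vectors:

1. The vector $z_C$ for every cell with $A(C)\subseteq B$.
2. For each incident tree edge, the sum of $z_C$ over the cells whose homes lie below that edge.
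3. For each $w\in B$ and each incident edge of $\mathcal T_w$, the sum of $z_C$ over the cells far from $w$ whose homes that edge separates from the home of $w$.

An anchor is determined by its set of vertices. Hence item 1 involves at most $2^{|B|}(2^k+1)^h$ cells. A state has a bounded number of vectors, each with at most $(n+1)^q$ values, so there are polynomially many states.

**Dynamic programming.** The sums in item 2 are passed toward the root, and those in item 3 toward the home of $w$. At each node, require each outgoing sum to equal the corresponding incoming sums plus the contributions of the relevant cells homed there. At the root, require the total in item 2 to be $(n_1,\dots,n_q)$. Require adjacent states to agree on their shared vectors.

The nodes whose bags contain $A(C)$ form a subtree, so all copies of $z_C$ agree. Consistent choices of states thus correspond exactly to $i$-sorted profiles.

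The state at the home of $w$ determines the vectors of its near cells and the sum over its far cells. We credit the utility at $w$ to that node. Bottom-up dynamic programming then maximizes the total credit in polynomial time. ∎

**Proof of Theorem 4.2.** Apply Lemma VIII.4 for $i=1,\dots,k$ and return the best profile. Since $\sigma^{\{i\}}$ is $i$-sorted, Lemma VIII.3 gives the guarantee. ∎

## IX Additional Information for Results on the Lottery in Section 4

This section proves Theorem 4.4. Put $a=\Delta+1$. Note that $p\le1/q\le1/2$.

### IX.1 Decomposing the welfare

Regard $\mathtt{SW}$ as a function on all of $[q]^{\mathcal V}$, setting any undefined utility values to zero. Let $\mu$ give each vertex type $j$ independently with probability $n_j/n$. Let $\mathcal F$ be the family of nonempty subsets of closed neighborhoods.

The Efron–Stein decomposition ([13]; see [21, Section 8.3]) gives
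$$\mathtt{SW}=f_\emptyset+\sum_{S\in\mathcal F}f_S.$$
Here $f_\emptyset$ is a constant. Each $f_S$ depends only on the types on $S$, and it averages to zero under $\mu$ over any one of these coordinates. Distinct terms are orthogonal. The decomposition can be computed in time $q^{O(a)}n^{O(1)}$ by inclusion–exclusion within each closed neighborhood.

View the singleton terms $f_v$ as functions on $[q]$, and subtract their average $\lambda=\frac1n\sum_vf_v$ from each of them. This changes no profile's welfare, because on a profile $\sum_v\lambda(\sigma(v))=n\,\mathbb E_\mu\lambda=0$. It also preserves the averaging and orthogonality properties. We now have
$$\sum_v f_v(j)=0\quad\text{for every type }j.\tag{1}$$

Let $F=\sum_{S\in\mathcal F}f_S$, so that $F=\mathtt{SW}-f_\emptyset$ on profiles. Using the supremum norm, define
$$W_1=\sum_v\|f_v\|,\qquad W_2=\sum_{|S|\ge2}\|f_S\|,\qquad W=W_1+W_2.$$
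Below, $f/\|f\|$ means zero when $f=0$.

### IX.2 A lower bound on the gain

Call a distribution $\nu$ on $[q]^{\mathcal V}$ **admissible** if it is a product over blocks of at most $a$ vertices, and the expected number of vertices of each type $j$ is $n_j$.

**Lemma IX.1.** *Let $\eta=2a^{3/2}/(p\sqrt n)$. For every admissible $\nu$,*
$$\mathrm{MAX}-\mathrm{AVG}\ge\mathbb E_\nu F-2\eta W.$$

*Proof.* Draw an assignment from $\nu$, and let $Z_j$ be its number of type-$j$ vertices. Repair it into a profile as follows. For every $j$ with $Z_j>n_j$, select $Z_j-n_j$ vertices of that type uniformly at random. Distribute the missing types uniformly at random among the selected vertices.

Independence of the blocks gives
$$\mathbb E\sum_j(Z_j-n_j)^2\le\sum_{\text{blocks }B}|B|^2\le an.$$
Given the assignment, a vertex is selected with probability at most $\max_j|Z_j-n_j|/(pn)$. Its unconditional probability of being selected is thus at most $\sqrt{a/n}/p$.

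Each $f_S$ involves at most $a$ vertices and changes by at most $2\|f_S\|$. The repair therefore changes the expectation of $F$ by at most $\eta W$. This gives
$$\mathrm{MAX}-f_\emptyset\ge\mathbb E_\nu F-\eta W.$$

Now apply the same repair to $\mu$. The resulting distribution is invariant under permutations of $\mathcal V$, so it is the lottery. Since $\mathbb E_\mu F=0$, we obtain $\mathrm{AVG}-f_\emptyset\le\eta W$. ∎

**Lemma IX.2.** *Let*
$$\gamma=\frac{p^{a+1}}{8a^42^a},\qquad n^*=\frac{64a^3}{(p\gamma)^2}.$$
*If $n\ge n^*$, then $\mathrm{MAX}-\mathrm{AVG}\ge\gamma W/2$.*

*Proof.* For $n\ge n^*$, we have $2\eta\le\gamma/2$. By Lemma IX.1, it suffices to find an admissible $\nu$ with $\mathbb E_\nu F\ge\gamma W$.

**Case 1: $W_2\ge pW/8$.** Say that two members of $\mathcal F$ *conflict* if some closed neighborhood meets both. A set that conflicts with $S$ lies in $N[w]$ for some $w$ within distance 3 of $S$. There are at most $a^42^a$ such sets, including $S$ itself.

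Greedy coloring thus gives a conflict-free family $\mathcal F'$ of sets of size at least 2 with
$$\sum_{S\in\mathcal F'}\|f_S\|\ge\frac{W_2}{a^42^a}.$$
These sets are pairwise disjoint. Let $\nu$ have density
$$\prod_{S\in\mathcal F'}\Big(1+\frac{f_S}{\|f_S\|}\Big)$$
with respect to $\mu$. Since $|S|\ge2$, all single-vertex marginals are unchanged, so $\nu$ is admissible.

Each member of $\mathcal F$ meets at most one member of $\mathcal F'$. By orthogonality, the terms outside $\mathcal F'$ still have mean zero. Hence
$$\mathbb E_\nu F=\sum_{S\in\mathcal F'}\mathbb E_\mu\Big[f_S\cdot\frac{f_S}{\|f_S\|}\Big]\ge p^a\sum_{S\in\mathcal F'}\|f_S\|\ge\gamma W.$$

**Case 2: $W_2<pW/8$.** Then $W_1\ge W/2$. Put $g_v=f_v/\|f_v\|$ and $\bar g=\frac1n\sum_vg_v$. Let $\nu$ give each vertex $v$ type $j$ independently with probability
$$\frac{n_j}{n}\Big(1+\frac{g_v(j)-\bar g(j)}2\Big).$$
These numbers are non-negative. They sum to 1 over $j$ and to $n_j$ over $v$, so $\nu$ is admissible.

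By (1), the contribution of $\bar g$ to the singleton terms cancels. Therefore
$$\mathbb E_\nu F\ge\frac12\sum_v\mathbb E_\mu[f_vg_v]-W_2\ge\frac{pW_1}2-W_2\ge\frac{pW}8\ge\gamma W.$$
This completes both cases. ∎

### IX.3 The approximation scheme

**Proof of Theorem 4.4.** If $n<n^*$, enumerate all profiles. Otherwise, put $k=\lceil4am/(\gamma\epsilon)\rceil$ and obtain $X_1,\dots,X_k$ from Definition 4.1.

For each $S\in\mathcal F$, fix a vertex $v_S$ with $S\subseteq N[v_S]$. Say that index $i$ *drops* $S$ if $N[v_S]$ meets $X_i$. Each set is dropped by at most $am$ indices. We can therefore choose $i$ so that the dropped terms have total norm at most
$$\frac{amW}{k}\le\frac{\epsilon\gamma W}4\le\frac\epsilon2(\mathrm{MAX}-\mathrm{AVG}).$$
A profile that maximizes the sum of the remaining terms loses at most twice this amount. It thus captures a $1-\epsilon$ fraction of the gain.

To find such a profile, replace each bag in the decomposition of $\mathcal G-X_i$ by its closed neighborhood in $\mathcal G-X_i$. This is again a tree decomposition. Its bags have size at most $a(t+1)$, and each remaining set $S$ lies in a bag. Add a singleton bag for each vertex of $X_i$.

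Now run the standard dynamic program whose state consists of the types in a bag and the type counts in its subtree. At the root, require the counts $(n_1,\dots,n_q)$. This takes time $q^{O(a(t+1))}n^{O(q)}$, which is polynomial for fixed parameters.

For planar graphs, $m=1$ and $t=O(k)$. Moreover, $q\le1/p$, and both $1/\gamma$ and $n^*$ are $p^{-O(\Delta)}$. The enumeration and the dynamic program therefore both run in time $2^{p^{-O(\Delta)}/\epsilon}n^{O(q)}$. ∎
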